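\documentclass[journal]{IEEEtran}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\allowdisplaybreaks

\title{\LARGE \bf The Exact Domain of Safe Nash Equilibrium Seeking for Integrator Chains with Bounded Controls in Uniform P-Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
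This paper determines the initial states from which high-order integrators with bounded controls can reach a Nash equilibrium while each scalar action stays in a private closed interval. Being able to respect the constraints forever is not enough. If the interval is bounded and the order is at least three, and only then, some viable states admit exactly one admissible motion. Every such motion is shown to converge to Kolmogorov's Euler spline, which oscillates between the two ends of the interval. These trapped states include a relatively open part of the boundary of the viability kernel. For games whose pseudo-gradient is a Lipschitz uniform P-function, monotone or not, they are the only obstruction. From all other viable states, a fully distributed strategy consisting of a finite braking maneuver and a self-tuning feedback respects all constraints and converges exponentially. It uses distinct player labels and no global parameter, and it allows bounded delays and uniformly jointly strongly connected digraphs.
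\end{abstract}

\section{Introduction}

A Nash equilibrium seeking strategy for physical players has to cope with inertia, limited actuators and the lack of global information. Bounded controls were treated in \cite{Ye21}, and adaptive gains that remove global parameters in \cite{YeHu21}. Ye, Ding and Xu \cite{YDX} met all three requirements at once, for integrator chains of any order, Lipschitz strongly monotone games and a fixed strongly connected digraph. Their actions, however, range over the whole real line. A generator output or the position of a vehicle has limits that must also hold during the transient.

Recent work enforces such limits through control barrier functions \cite{Meng26,Wen26}. The closest result is \cite{Wen26}, where high-order players converge exponentially in strongly monotone games. It needs a small-gain condition on global constants, assumes that the safety projection is feasible, and leaves actuator limits to future work. Actuator limits change the problem, because a fast player may be unable to stop in time. The basic question becomes: \emph{from which initial states is safe equilibrium seeking possible at all, and does a fully distributed design lose any of them?} The natural candidate is the viability kernel \cite{Aubin}, the set of states from which the constraints can be kept forever. Least restrictive safety filters are built on this set \cite{LTS}. For constrained linear systems in discrete time, its interior is known to be stabilizable, whereas its boundary need not be \cite{BGW}.

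This paper answers both parts of the question for the players of \cite{YDX} with interval constraints. The contributions are as follows.
\begin{enumerate}[i)]
\item A dichotomy is proved for every order. From a viable state, either the player can stop in finite time, or it has exactly one admissible motion, which converges to an Euler spline. The second case occurs if and only if the interval is bounded and the order is at least three.
\item In that case, the trapped states include a relatively open part of the boundary of the kernel. Hence a controller that keeps a fixed reserve of actuation, combined with a filter that acts only on the boundary, oscillates forever from an open set of initial states.
\item For Lipschitz uniform P-games, a fully distributed strategy succeeds from every state from which any centralized control does, and it converges exponentially. Each gain is a fractional power of the decay rate that the player observes in its own residual. Even without action constraints, this takes the convergence result of \cite{YDX} to non-monotone games and to switching graphs with delays, and adds a rate.
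\end{enumerate}

Several ingredients are classical. The Euler spline is the extremal function of Kolmogorov's inequalities \cite{Kol}, and counting sign changes against it is his method. Its uniqueness as an extremal is studied in \cite{Sch73,dBS}, so the fact that its own states are trapped is essentially known. Particular half-line extremals that oscillate forever were constructed in \cite{SC70}. What appears to be new is the classification of \emph{all} motions that cannot be stopped, and the size of the trapped set. Separating the players' time scales goes back to \cite{FF,CC88,LC03}, and adaptive low-gain control is developed in \cite{LT97}. The gain rule below finds a sufficient separation without knowledge of the game and without letting the gains vanish.

\section{Problem Statement}\label{NP}

Player $i\in\mathcal{V}=\{1,\dots,N\}$ has a scalar action $y_i$ governed by
\begin{equation}
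y_i^{(m_i)}=u_i,\qquad m_i\ge1,
\end{equation}
and it measures its own state $x_i=[y_i,\dot y_i,\dots,y_i^{(m_i-1)}]^T$. The constraints are
\begin{equation}\label{con}
y_i(t)\in\Omega_i,\qquad |u_i(t)|\le U_i,\qquad t\ge0,
\end{equation}
where $U_i>0$ and $\Omega_i$ is a closed, possibly unbounded, interval with nonempty interior. The finite endpoints of $\Omega_i$ are called \emph{walls}. Controls are measurable, and statements about them hold almost everywhere. Player $i$ has a cost $f_i(\by)$, where $\by=[y_1,\dots,y_N]^T$. Write $F_i=\partial f_i/\partial y_i$, $F=[F_1,\dots,F_N]^T$ and $\boldsymbol\Omega=\prod_i\Omega_i$, and let $\Pi_i$ be the projection onto $\Omega_i$.

\begin{Definition}
A profile $\by^*\in\boldsymbol\Omega$ is a Nash equilibrium if $y_i^*$ minimizes $f_i(\cdot,\by^*_{-i})$ over $\Omega_i$ for every $i$.
\end{Definition}

\begin{Definition}
A motion of player $i$ is \emph{admissible} if it satisfies \eqref{con}. A state is \emph{viable} if an admissible motion starts from it. It is \emph{recoverable} if some such motion is constant after a finite time, and \emph{trapped} if it is viable but not recoverable. The set of viable states is the viability kernel $\K_i$.
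\end{Definition}

The objective, called \emph{safe seeking}, is to obtain $\by(t)\to\by^*$ with admissible motions.

\begin{Assumption}\label{a1}
$F$ is Lipschitz on $\R^N$ with a constant $L\ge1$.
\end{Assumption}

\begin{Assumption}\label{a2}
$F$ is a uniform P-function on $\boldsymbol\Omega$. That is, for some $\omega>0$ and all $\by,\bz\in\boldsymbol\Omega$,
\begin{equation}\label{P}
\max_{i}\,(y_i-z_i)(F_i(\by)-F_i(\bz))\ge\omega\|\by-\bz\|^2 .
\end{equation}
\end{Assumption}

Player $i$ receives data from player $k$ with a weight $a_{ik}(t)\ge0$ and a delay $d_{ik}(t)\ge0$, both measurable, where $a_{ii}=0$.

\begin{Assumption}\label{a3}
There are $\bar a,\bar d,a_0,T_g>0$ such that $\sum_k a_{ik}\le\bar a$, $d_{ik}\le\bar d$, and for every $t\ge0$ the edges $(k,i)$ with $\int_t^{t+T_g}a_{ik}\ge a_0$ form a strongly connected digraph.
\end{Assumption}

\begin{Remark}\label{rem1}
Strong monotonicity bounds the sum of the terms in \eqref{P} from below, so it implies Assumption \ref{a2}. Network games of this wider class are discussed in \cite{PO}. For a continuous uniform P-function on a product of closed intervals, the variational inequality has exactly one solution \cite[Prop.~3.5.10]{FP}. Since \eqref{P} makes $f_i$ convex in $y_i$, this solution is the unique Nash equilibrium $\by^*$. None of the constants in Assumptions \ref{a1}--\ref{a3} is known to the players.
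\end{Remark}

\section{Main Results}\label{main}

This section gives the strategy, describes the states from which every strategy fails, and proves convergence from all others.

\subsection{Strategy Design}

Player $i$ keeps an estimate $\bz_i=[z_{i1},\dots,z_{iN}]^T$ of the physical actions. It sets $z_{ii}=y_i$ and, for $j\ne i$,
\begin{equation}\label{est}
\dot z_{ij}=-\sum\nolimits_k a_{ik}(t)\big(z_{ij}(t)-z_{kj}(t-d_{ik}(t))\big),
\end{equation}
with arbitrary continuous initial histories. Define
\[
\zeta_{ik}=\Big(1+2\frac{d}{dt}\Big)^ky_i,\qquad 0\le k\le m_i .
\]
For $k<m_i$ these are linear functions of $x_i$. Let $\mathcal{Q}_i$ be the set of states with $\zeta_{ik}\in\Omega_i$ for $k<m_i$ and $|\zeta_{i(k+1)}-\zeta_{ik}|\le2U_i$ for $k<m_i-1$. It contains every rest state $[c,0,\dots,0]^T$ with $c\in\Omega_i$, and a neighborhood of that state if $c\in\inte\Omega_i$.

\emph{Braking.} From a recoverable state, player $i$ follows any admissible motion that ends at rest, until the first time $T_i$ at which $x_i\in\mathcal{Q}_i$. For a given horizon, finding such a motion is a convex feasibility problem in the player's own data. A feedback version is given in Section \ref{fb}.

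\emph{Seeking.} For $t\ge T_i$, player $i$ applies
\begin{align}
u_i&=2^{-m_i}\Big(r_i-\sum_{k=0}^{m_i-1}\binom{m_i}{k}2^ky_i^{(k)}\Big),\label{ctrl}\\
\dot r_i&=-U_i\,k_i\,\frac{\rho_i}{1+|\rho_i|},\qquad r_i(T_i)=\zeta_{i(m_i-1)}(T_i),\label{ref}
\end{align}
where $\rho_i=r_i-\Pi_i(r_i-F_i(\bz_i))$ is its residual and
\begin{equation}\label{gain}
k_i=\min\Big\{1,\frac{\ln(\mathrm{e}/\varrho_i)}{1+t-T_i}\Big\}^{\alpha_i},\qquad \varrho_i=\frac{|\rho_i|}{1+|\rho_i|},
\end{equation}
with $k_i=1$ if $\rho_i=0$. The exponents $\alpha_i\in(0,1)$ are distinct, for example $\alpha_i=i/(i+1)$. In the analysis, the players are numbered so that $\alpha_1<\dots<\alpha_N$.

\begin{Remark}
The fraction inside the minimum in \eqref{gain} is the average exponential rate at which the residual of player $i$ has decayed. If progress is slow, this rate is small, so its powers are small and widely separated. The players then act on separate time scales, which restores progress. Because $\alpha_i<1$, the resulting progress is faster than the observed rate, so that rate cannot tend to zero.
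\end{Remark}

\subsection{The Trapped States}

Consider one player and drop its index. By an affine change of $y$ and a rescaling of time, assume that $U=1$, that $0\in\inte\Omega$, and that $\Omega=[-1,1]$ if it is bounded.

The \emph{Euler spline} $E$ is the $2h$-periodic function of mean zero whose $m$th derivative alternates between $1$ and $-1$ on intervals of length $h$. The number $h$ is chosen so that $\max|E|=1$, and the time origin so that $E(0)=-1$. The function $E$ is even and satisfies $E(t+h)=-E(t)$ and $\dot E>0$ on $(0,h)$. Let $\Theta:[-1,1]\to[0,h]$ be its inverse on $[0,h]$. For $k=1,2,3,4$ with $k\le m$, integration gives
\begin{equation}\label{norms}
\|E^{(m-k)}\|_\infty=\frac h2,\ \frac{h^2}8,\ \frac{h^3}{24},\ \frac{5h^4}{384},
\end{equation}
respectively. Kolmogorov's theorem \cite{Kol} states that if $m\ge2$, $|y|\le1$ and $|y^{(m)}|\le1$ on the \emph{whole} real line, then
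\begin{align}
&\|y^{(k)}\|_\infty\le\|E^{(k)}\|_\infty,\qquad 0\le k\le m,\label{K1}\\
&y(t)=E(s)\ \Longrightarrow\ |\dot y(t)|\le|\dot E(s)|.\label{K2}
\end{align}

Three lemmas lead to the classification.

\begin{Lemma}\label{L1}
For a viable state, the following are equivalent: (a) it is recoverable; (b) it has two different admissible motions; (c) it has an admissible motion with $|u|<1$ on a set of positive measure. If they hold, the player can be brought to rest at any point of $\Omega$. Every state in $\inte\K$ is recoverable.
\end{Lemma}
\begin{Proof}
See Section \ref{pL1}.
\end{Proof}

For an integrable function $v$ on an interval, the number of sign changes $S(v)$ is the supremum of those $k$ for which there are $k+1$ successive nonoverlapping intervals on which the integrals of $v$ are nonzero and alternate in sign. Put $S(0)=0$. Let $n(T)$ be the number of crossings from one wall to the other that a motion completes within $[0,T]$. If $\Omega$ is unbounded, $n(T)=0$.

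\begin{Lemma}\label{L2}
The admissible motion from a trapped state satisfies $S(u|_{[0,T]})\le n(T)+m$ for every $T>0$.
\end{Lemma}
\begin{Proof}
See Section \ref{pL2}.
\end{Proof}

The comparison \eqref{K2} can fail on a half-line, but the total amount by which it fails is bounded. Let
\[
g(a,b)=\big(|\Theta(y(b))-\Theta(y(a))|-(b-a)\big)_+
\]
be the time that $y$ gains over the Euler spline on $[a,b]$.

\begin{Lemma}\label{L3}
Let $\Omega=[-1,1]$ and let $y$ be admissible. Then $\sum_jg(a_j,b_j)\le mh$ for every finite family of nonoverlapping intervals $[a_j,b_j]\subset[h,\infty)$.
\end{Lemma}
\begin{Proof}
See Section \ref{pL3}.
\end{Proof}

A bounded motion with $|u|=1$ must switch about as often as $E$. By Lemma \ref{L2}, a trapped motion must then cross about as often as $E$, and by Lemma \ref{L3} it can do so only by approaching $E$.

\begin{Theorem}\label{T1}
\begin{enumerate}[i)]
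\item Trapped states exist if and only if $\Omega$ is bounded and $m\ge3$. They all lie on $\partial\K$.
\item From a trapped state there is exactly one admissible motion. It has $|u|=1$, touches both walls infinitely often, and for some $\varphi\in\R$ satisfies
\[
\lim_{t\to\infty}\big(y^{(k)}(t)-E^{(k)}(t-\varphi)\big)=0,\quad 0\le k<m .
\]
\item If $\Omega$ is bounded and $m\ge3$, the trapped states include a nonempty relatively open subset of $\partial\K$.
\end{enumerate}
\end{Theorem}
\begin{Proof}
See Section \ref{pT1}.
\end{Proof}

\subsection{Convergence Analysis}

Return to the original units, and suppose that all initial states are recoverable. Put $T^\circ=\max_iT_i$, $\br=[r_1,\dots,r_N]^T$ and
\begin{align*}
W(t)&=L\max_i\Big(\|\bz_i-\br\|+\sum\nolimits_{k<m_i}|\zeta_{ik}-r_i|\Big),\\
\langle\dot\br\rangle(t)&=\sup\nolimits_{T^\circ\le\tau\le t}\mathrm{e}^{-\gamma(t-\tau)}\|\dot\br(\tau)\|.
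\end{align*}

\begin{Lemma}\label{L4}
Under Assumptions \ref{a1} and \ref{a3}, the closed-loop solution exists for all $t\ge0$ and satisfies \eqref{con}. Moreover, $\br(t)\in\boldsymbol\Omega$ for $t\ge T^\circ$, $\dot\br\to0$, and
\begin{equation}\label{lag}
W(t)\le C_0\mathrm{e}^{-\gamma t}+C_1\langle\dot\br\rangle(t),\qquad t\ge T^\circ,
\end{equation}
for constants $\gamma,C_0,C_1>0$, of which only $C_0$ depends on the particular solution.
\end{Lemma}
\begin{Proof}
See Section \ref{pL4}.
\end{Proof}

\begin{Lemma}\label{L5}
Under Assumptions \ref{a1}--\ref{a3}, there are a Lipschitz function $V:\boldsymbol\Omega\to[0,\infty)$ and constants $M\ge1$ and $c_0\in(0,1)$, independent of the solution, such that $V=V(\br(t))$ satisfies
\[
\|\br-\by^*\|\le MV,\qquad |\rho_j|\le MV+W,\quad j\in\mathcal V.
\]
Moreover, with $\nu=V/(1+V)$ and $s=\ln(\mathrm{e}/\nu)/t$,
\begin{equation}\label{desc}
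\dot V\le-c_0\,\nu\,s^{\alpha_N}
\end{equation}
at almost every $t\ge2T^\circ+1$ at which $V>0$, $W\le V/M$ and $s\le c_0$.
\end{Lemma}
\begin{Proof}
See Section \ref{pL5}.
\end{Proof}

\begin{Theorem}\label{T2}
Under Assumptions \ref{a1}--\ref{a3}, there is $\lambda>0$ such that, for every initial condition, the following are equivalent.
\begin{enumerate}[(a)]
\item Some controls, possibly centralized and based on full knowledge of the game, achieve safe seeking.
\item Every $x_i(0)$ is viable and not trapped.
\item The strategy \eqref{est}--\eqref{gain} is well defined, satisfies \eqref{con}, and gives
\[
\limsup_{t\to\infty}\frac{\ln\|\by(t)-\by^*\|}{t}\le-\lambda .
\]
\end{enumerate}
In this case $\bz_i-\by^*$, $u_i$ and $\dot y_i,\dots,y_i^{(m_i-1)}$ obey the same rate bound, and $\liminf_{t\to\infty}k_i(t)\ge\lambda^{\alpha_i}$.
\end{Theorem}
\begin{Proof}
See Section \ref{pT2}.
\end{Proof}

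\begin{Remark}
The rate $\lambda$ depends on the game, the graph and the design, and it may be very small when $N$ or $L/\omega$ is large. If player $i$ can measure $F_i(\by)$ directly, the same proofs apply with $\bz_i=\by$, and no communication is needed.
\end{Remark}

\section{Discussions on the Presented Results}

\subsection{Safety filters and settling times}

Although the trapped states have measure zero, they affect open sets of initial states.

\begin{Corollary}\label{C1}
Let $\Omega=[-1,1]$, $U=1$ and $m\ge3$.
\begin{enumerate}[i)]
\item For each $\delta\in(0,1)$ there is a nonempty open subset of $\inte\K$ with the following property. Every admissible motion that starts there and uses $|u|\le1-\delta$ while its state is in $\inte\K$ reaches a trapped state.
\item For each $T,\varepsilon>0$ there is a nonempty open subset of $\inte\K$ from which every admissible motion satisfies $|y-E|<\varepsilon$ on $[0,T]$.
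\end{enumerate}
\end{Corollary}
\begin{Proof}
See Section \ref{pC1}.
\end{Proof}

The controls of \cite{YDX} are bounded strictly below $U_i$. By i), supervising them with a filter that intervenes only on $\partial\K_i$ destroys convergence from an open set of states, whatever the game. Theorem \ref{T2} shows that safe seeking from these states is possible. By ii), no safe strategy has a settling time that is uniform over $\inte\K_i$, although this set is bounded.

\subsection{Braking by feedback}\label{fb}

For a bounded interval, only initial states on $\partial\K$ need a planned maneuver.

\begin{Proposition}\label{P1}
Let $\Omega=[-1,1]$ and $U=1$. There is a smooth time-invariant feedback on $\inte\K\setminus\{0\}$, with values in $[-1,1]$, under which every solution stays in $\inte\K$ and enters any given neighborhood of $0$ in finite time.
\end{Proposition}
\begin{Proof}
See Section \ref{pP1}.
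\end{Proof}

\subsection{Low orders and unconstrained actions}

If each player has $m_i\le2$ or an unbounded interval, Theorems \ref{T1} and \ref{T2} show that viability alone is necessary and sufficient. If every $\Omega_i=\R$, all states are viable and convergence is global. This is the setting of \cite{YDX}.

The class of games is strictly larger than the one treated there. Take $N=3$ and $f_i=y_i^2/2+ay_iy_{i+1}$, with cyclic indices and $a>0$. The principal minors of the Jacobian of $F$ are $1$ and $1+a^3$, so it is a P-matrix and \eqref{P} holds. By the Routh criterion, gradient play $\dot y_i=-\kappa_iF_i(\by)$ with constant $\kappa_i>0$ is asymptotically stable only if
\[
(\kappa_1+\kappa_2+\kappa_3)(\kappa_1^{-1}+\kappa_2^{-1}+\kappa_3^{-1})>1+a^3 .
\]
Every fixed choice of gains therefore fails for large $a$, while \eqref{gain} works for all $a>0$.

\section{An Explicit Example}\label{ex}

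For $m=3$, an open patch of trapped states can be written down. Take $\Omega=[-1,1]$ and rescale time so that $U=24$. The cubic $1-6t^2+4t^3$ on $[0,1]$ is then one descending arc of the Euler spline. For $-1/2<t_0<\sigma<0$, let
\[
y(t)=1-6t^2+4t^3+8(\sigma-t)_+^3,\qquad t_0\le t\le1 .
\]
Its control is $-24$ before $\sigma$ and $24$ afterwards. On $[t_0,0)$,
\[
-1<1-6t^2+4t^3\le y(t)\le1-6t^2+4|t|^3<1 .
\]
Thus $y$, continued by the Euler spline, is admissible.

Let $\hat y$ be any admissible motion with the same state at $t_0$, and put $w=\hat y-y$. Since $y(0)=1$ and $y(1)=-1$, one has $w(0)\le0\le w(1)$. With $c=(1-\sigma)^2/\sigma^2$,
\begin{align*}
0&\le w(1)-cw(0)\\
&=\frac12\int_{t_0}^1\big[(1-t)^2-c(-t)_+^2\big](\hat u-u)\,dt .
\end{align*}
The bracket is negative before $\sigma$, where $\hat u\ge u$, and positive after $\sigma$, where $\hat u\le u$. Hence $\hat u=u$ on $[t_0,1]$. The player is forced onto the Euler spline, which it cannot leave by Step 3 of Section \ref{pT1}. So the state at $t_0$ is trapped and lies on $\partial\K$.

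With $b=\sigma-t_0$, this state has $\dot y=-12t_0+12t_0^2-24b^2$ and $\ddot y=-12+24t_0+48b$. The Jacobian determinant of $(\dot y,\ddot y)$ with respect to $(t_0,b)$ is $576(2\sigma-1)\ne0$. Since $\K$ is a convex body in $\R^3$, invariance of domain shows that these states form a relatively open subset of $\partial\K$.

\section{Conclusions}

For integrator chains with bounded controls and private action intervals, a viable player can either stop or is forced toward the Euler spline. In Lipschitz uniform P-games this is the only obstruction to safe seeking, and a fully distributed strategy converges exponentially from every other viable state. The analysis assumes exact models and scalar actions. Disturbances and constraints shared between players are not covered.

\section{Appendix}

Two groups of elementary facts are used below. First, by the Arzel\`a--Ascoli theorem and weak compactness, admissible motions with convergent initial states have a subsequence that converges to an admissible motion, locally uniformly in the state and weakly in the control. For $\Omega=[-1,1]$, the set $\K$ is therefore closed. It is convex and symmetric, it is bounded by Taylor's formula on $[0,1]$, and $0\in\inte\K$ by controllability. Let $p$ denote the norm whose unit ball is $\K$.

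Second, $S(v)$ depends only on $\sign v$, as is seen by shrinking the intervals to Lebesgue points. It is lower semicontinuous under weak convergence in $L^2$. For absolutely continuous $v$, one has $S(v)\le S(\dot v)+1$.

\subsection{Proof of Lemma \ref{L1}}\label{pL1}

Suppose first that an admissible $y$ has $|u|\le1-\delta$ on $[t_1,\infty)$, where $\delta>0$. Let $c\in\Omega$, and let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For $t\ge t_1$, put $\tau=1+t-t_1$ and
\begin{equation}\label{cut}
\hat y(t)=c+\chi(\varepsilon\ln\tau)\,(y(t)-c)\in\Omega .
\end{equation}
The $k$th derivative of $y-c$ is $O(\tau^{m-k})$. For $j\ge1$ and $\varepsilon\le1$, the $j$th derivative of $\chi(\varepsilon\ln\tau)$ is $O(\varepsilon\tau^{-j})$. By the Leibniz rule, $|\hat y^{(m)}|\le1-\delta+O(\varepsilon)$ uniformly in $t$. For small $\varepsilon$, the motion $\hat y$ is thus admissible and ends at rest at $c$.

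Applied to a motion that is eventually at rest, this shows that (a) implies (b) and that any $c\in\Omega$ can be reached. If $x\in\inte\K$, then $x/(1-\delta)\in\K$ for some $\delta>0$. Multiplying a motion from that state by $1-\delta$ and using \eqref{cut} shows that $x$ is recoverable. Averaging two different motions shows that (b) implies (c).

Assume (c). The derivative of an absolutely continuous function vanishes almost everywhere on each level set. So if $y$ is at a wall on a set of positive measure, it passes through a rest state, and (a) holds. Otherwise there are $\delta>0$ and an interval $[t_0,t_1]$, on which $y\in\inte\Omega$, such that $Z=\{t\in[t_0,t_1]:|u|\le1-\delta\}$ has positive measure. No nonzero polynomial vanishes on $Z$, so the map
\[
v\mapsto\Big(\int_Z(t_1-t)^kv(t)\,dt\Big)_{0\le k<m}
\]
takes $L^\infty(Z)$ onto $\R^m$. Hence a bounded control $v$ supported on $Z$ steers the zero state to $-x(t_1)$ at time $t_1$. For small $\eta>0$, the control $u+\eta v$ is admissible on $[0,t_1]$ and reaches $(1-\eta)x(t_1)$. Continuing with $(1-\eta)y$ and applying \eqref{cut} gives (a).

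\subsection{Proof of Lemma \ref{L2}}\label{pL2}

Let $y$ be the motion, which is unique by Lemma \ref{L1}. Among the $w\in H^m(0,T)$ that have the same states as $y$ at $0$ and $T$, let $w_l$ minimize the coercive convex functional
\[
\int_0^T\Big(\frac{|w^{(m)}|^2}{l}+\dist(w^{(m)},[-1,1])^2+\dist(w,\Omega)^2\Big)dt,
\]
where $l=1,2,\dots$, and put $u_l=w_l^{(m)}$. Comparison with $y$ shows that the minimum is at most $T/l$. Thus $\int u_l^2\le T$, and the two distance terms tend to zero. Every weak limit point of $(w_l)$ therefore satisfies the constraints on $[0,T]$ and can be continued by $y$. By uniqueness it equals $y$. Hence $w_l\to y$ uniformly and $u_l\to u$ weakly.

Let $\Pi$ and $\Pi_\Omega$ be the projections onto $[-1,1]$ and $\Omega$, and put
\[
\psi_l=u_l/l+u_l-\Pi u_l,\qquad v_l=w_l-\Pi_\Omega w_l .
\]
The Euler--Lagrange equation is $(-1)^m\psi_l^{(m)}=-v_l$ in the sense of distributions, so $\psi_l$ agrees almost everywhere with a $C^m$ function. Since $\sign\psi_l=\sign u_l$,
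\[
S(u_l)=S(\psi_l)\le S(v_l)+m .
\]
Suppose that $S(v_l)\ge k\ge1$ for infinitely many $l$. Then $w_l$ lies beyond alternate walls at $k+1$ ordered times. Along a subsequence these times converge, and $y$ touches alternate walls at their limits. So $k\le n(T)$. Thus $S(u_l)\le n(T)+m$ for large $l$, and lower semicontinuity completes the proof.

\subsection{Proof of Lemma \ref{L3}}\label{pL3}

For a phase $\varphi$, call $[\varphi+kh,\varphi+(k+1)h]$, $k\in\mathbb{Z}$, a \emph{cell}. Suppose that $g(a,b)>0$ and $y(b)>y(a)$. The phases with
\[
b-\Theta(y(b))<\varphi<a-\Theta(y(a))
\]
form an interval of length $g(a,b)$. For each of them, $[a,b]$ lies inside a cell on which $E(\cdot-\varphi)$ increases, and
\begin{equation}\label{over}
E(a-\varphi)>y(a),\qquad E(b-\varphi)<y(b).
\end{equation}
If $y(b)<y(a)$, apply this to $-y$, using $\Theta(-v)=h-\Theta(v)$, and shift the phases by $h$. This gives a decreasing cell and reverses \eqref{over}. In this way each $[a_j,b_j]$ determines an arc of length $g(a_j,b_j)$ on the circle $\R/2h\mathbb{Z}$.

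Let $\varphi$ lie on $q\ge1$ of these arcs. Put $D=(1+\varepsilon)E(\cdot-\varphi)-y$, with $\varepsilon>0$ so small that the finitely many strict inequalities persist. Since $a_j\ge h$, the $q$ intervals lie in a block of consecutive cells contained in $[0,\infty)$. Let $l$ be the number of cells in the block. At the ends of each cell, $D$ has the sign of $E(\cdot-\varphi)$. By \eqref{over}, a cell that contains $q'$ of the intervals carries at least $2q'+1$ sign changes. Hence $S(D)\ge l+2q$ on the block.

On the other hand, $D^{(m)}$ has the sign of $E^{(m)}(\cdot-\varphi)$, so $S(D^{(m)})\le l$ and $S(D)\le l+m$. Thus $q\le m/2$. The arcs cover a circle of length $2h$ at most $m/2$ times, which proves the lemma.

\subsection{Proof of Theorem \ref{T1}}\label{pT1}

By Lemma \ref{L1}, a trapped state lies on $\partial\K$ and has exactly one admissible motion $y$, with $|u|=1$.

\textbf{Step 1: Unbounded intervals.} If $\Omega$ is unbounded, Lemma \ref{L2} shows that $u$ is eventually constant, say $u=1$. Then $\Omega$ is unbounded above and $\dot y,\dots,y^{(m-1)}$ are eventually positive. Switching to $u=0$ at a late time gives a second admissible motion. So there are no trapped states. From now on, $\Omega=[-1,1]$.

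\textbf{Step 2: Convergence to the Euler spline.} For $c>1$, let $D(t)=\sqrt c\,E(t/c)-y(t)$. It alternates in sign at the multiples of $ch$. Since $c^{1/2-m}<1=|u|$, one has $\sign D^{(m)}=-\sign u$. Hence $S(u|_{[0,T]})\ge\lfloor T/(ch)\rfloor-m$. Letting $c\to1$ and using Lemma \ref{L2},
\begin{equation}\label{count}
n(T)\ge T/h-2m-1 .
\end{equation}
Let $t_0$ be the first contact with a wall, and let $t_{k+1}$ be the first contact with the opposite wall after $t_k$. By \eqref{count}, all these times exist. Since $n(t_k)=k$, the sequence $t_k-kh$ is bounded above. Its decreases are $(h-t_{k+1}+t_k)_+=g(t_k,t_{k+1})$, which are summable by Lemma \ref{L3}. Therefore $t_k-kh$ converges.

Lemma \ref{L3} also gives $\varepsilon_k:=\sup_{t_k\le a<b}g(a,b)\to0$, since otherwise there would be infinitely many disjoint intervals with gains bounded away from zero. Suppose that $y(t_k)=-1$ and $t\in[t_k,t_{k+1}]$. The bounds on $g(t_k,t)$ and $g(t,t_{k+1})$ yield
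\[
|\Theta(y(t))-(t-t_k)|\le\varepsilon_k+|t_{k+1}-t_k-h|\to0 .
\]
The same holds for $-y$ when $y(t_k)=1$. Since $E$ is Lipschitz and $t_k-kh$ converges, $y(t)-E(t-\varphi)\to0$ for some $\varphi$. The $m$th derivative of this difference is bounded, so its lower derivatives tend to zero by Taylor's formula on short intervals. This proves ii).

If $m\le2$, the state at the contact time $t_1>0$ is a rest state. So there are no trapped states for these orders.

\textbf{Step 3: For $m\ge3$, the states of $E$ are trapped.} Let an admissible $y$ start from the state of $E$ at some time, and extend it to the past by $E$. Suppose that $y=E$ up to a switching time $\tau$ of $E^{(m)}$, and that $E^{(m)}=-1$ on $(\tau,\tau+h)$. The other sign is symmetric. On this interval $E^{(m-2)}(t)=(t-\tau)(\tau+h-t)/2$, so $E^{(m-3)}$ attains its maximum at $\tau+h$. By \eqref{K1},
\begin{align*}
0&\ge(y-E)^{(m-3)}(\tau+h)\\
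&=\frac12\int_\tau^{\tau+h}(\tau+h-t)^2(u+1)\,dt .
\end{align*}
Thus $u=-1$ on $(\tau,\tau+h)$. By induction $y=E$, which completes the proof of i).

For $m=3$, iii) is proved in Section \ref{ex}. Assume now $m\ge4$.

\textbf{Step 4: A sufficient condition for being trapped.} Let $J=\mathrm{diag}(1,-1,1,\dots)$ represent time reversal. Then $\Lambda=\K\cap J\K$ is the set of states of functions that are admissible on all of $\R$. Let $P_x$ be the polynomial of degree less than $m$ whose state at $0$ is $x$, and put
\[
\mathcal{B}=\{x:|P_x(t)|\le1+|t|^m/m!\ \text{ for all }t\in\R\}.
\]
This set is convex and invariant under $J$, and it contains $\Lambda$ by Taylor's formula. At its interior points all the inequalities are strict. The claim is that \emph{every $x\in\partial\K\cap\Lambda\cap\inte\mathcal{B}$ is trapped.}

Suppose not. By Lemma \ref{L1}, an admissible $y$ from $x$ vanishes on some $[T,\infty)$. Let $\mathcal{C}\subset C[0,T]$ be the convex set of all motions from $x$ with controls in $[-1,1]$, regardless of the walls. This set does not meet the open unit ball. Indeed, if it did, the same control would give motions $\hat y$ with $|\hat y|\le1$ on $[0,T]$ from all $\hat x$ near $x$. For a fixed small $\varepsilon$, the motions $(1-\varepsilon)y+\varepsilon\hat y$ would end in $\K$, because $0\in\inte\K$. This would give $x\in\inte\K$.

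By the Hahn--Banach theorem, there is a signed measure $\mu$ on $[0,T]$ of total variation one with $\int\hat y\,d\mu\ge1$ for all $\hat y\in\mathcal{C}$. Since $|y|\le1$, the positive and negative parts of $\mu$ are supported on $\{y=1\}$ and $\{y=-1\}$, and $y$ minimizes $\int\hat y\,d\mu$ over $\mathcal{C}$. Up to an additive constant, this integral equals $\int_0^T\psi\hat u\,dt$, where
\[
\psi(t)=\int\frac{(\tau-t)_+^{m-1}}{(m-1)!}\,d\mu(\tau).
\]
So $u=-\sign\psi$ wherever $\psi\ne0$.

Let $b$ be the last point of the support of $\mu$, and assume by symmetry that $y(b)=1$. Let $a$ be the last time before $b$ with $y=-1$, or $a=0$ if there is none. Then $\psi>0$ and $u=-1$ on $(a,b)$.

If there is no such time, then $1=y(b)=P_x(b)-b^m/m!$, contrary to $x\in\inte\mathcal{B}$. Otherwise, extend $y$ admissibly to $\R$, which is possible because $x\in\Lambda$. By \eqref{norms} and \eqref{K1}, $|y^{(m-1)}|\le h/2$, so $b-a\le h$. By \eqref{K2}, $\Theta(y)$ has slope at most one while $|y|<1$, and it rises from $0$ to $h$ on $[a,b]$. Therefore $b-a=h$ and $y=E(\cdot-a)$ on $[a,b]$. By Step 3, $y$ never comes to rest. This contradiction proves the claim.

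\textbf{Step 5: The condition holds on an open set.} Let $Y(t)=\mathrm{T}_m(t/\beta)$, where $\mathrm{T}_m$ is the Chebyshev polynomial and $\beta^m=2^{m-1}m!$. For $t\ne0$,
\[
Y(t)=\frac{t^m}{m!}\prod\nolimits_j\Big(1-\frac{\xi_j^2}{t^2}\Big),\qquad\sum\nolimits_j\xi_j^2=\frac{m\beta^2}{4},
\]
where the $\xi_j\in(0,\beta)$ are the positive zeros of $Y$. Let $x^\circ$ be the state of $Y$ at $0$, so that $P_{x^\circ}=Y-t^m/m!$. For $|t|\le\beta$ one has $|Y|\le1$, and for $|t|>\beta$ the product lies in $[0,1]$. Hence $x^\circ\in\mathcal{B}$. However, $x^\circ\notin\Lambda$ by \eqref{norms} and \eqref{K1}, because
\begin{equation}\label{cheb}
|Y^{(m-2)}(0)|=\frac{\beta^2}{4(m-1)}>\frac{h^2}{8}.
\end{equation}

To check \eqref{cheb} for $m=4$, note that the squares of its two sides are $4/3$ and $6/5$. For $m\ge5$, one has $4^{m-1}(m!)^2>(5(m-1))^m$. At $m=5$ this reads $3686400>3200000$. Passing from $m$ to $m+1$ multiplies the left side by $4(m+1)^2\ge16m$ and the right side by $5m(m/(m-1))^m<16m$. So $\beta^2/(4(m-1))>5/4$. The first harmonic of $E$ has amplitude $(4/\pi)(h/\pi)^m$, which is at most $4/\pi$ since $|E|\le1$. Thus $h^2/8\le\pi^2/8<5/4$.

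The segment from $0$ to $x^\circ$ now meets $\partial\Lambda$ in $\inte\mathcal{B}$. So $O'=\partial\Lambda\cap\inte\mathcal{B}$ is nonempty, relatively open in $\partial\Lambda$ and invariant under $J$. On $O'$ one has $\max\{p(x),p(Jx)\}=1$. Either $p(x)=p(Jx)$ on all of $O'$, or, by invariance and continuity, $p(x)>p(Jx)$ on a nonempty relatively open part of it. In both cases $p=1$ on a nonempty relatively open set $O\subset O'$. The cone over $O$ is open, so $O$ is also relatively open in $\partial\K$. By Step 4 its states are trapped, which proves iii).

\subsection{Proof of Lemma \ref{L4}}\label{pL4}

\textbf{Step 1: Constraints.} In the seeking stage the equations are locally Lipschitz in the state, $|\dot r_i|\le U_i$, and the remaining dynamics are linear. So the solution is global. Since $\dot r_i$ is a nonnegative multiple of $\Pi_i(r_i-F_i(\bz_i))-r_i$, the reference stays in $\Omega_i$. The function $v\mapsto v(\ln(\mathrm{e}/v))^{\alpha_i}$ increases on $(0,1]$, so $|\dot r_i|\le U_i(1+t-T_i)^{-\alpha_i}\to0$.

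Drop the index $i$. The control \eqref{ctrl} makes $\zeta_m=r$, and $\dot\zeta_k=(\zeta_{k+1}-\zeta_k)/2$ for $k<m$. By downward induction all $\zeta_k$ stay in $\Omega$, including $\zeta_0=y$. Put $\eta_k=\zeta_{k+1}-\zeta_k$ for $k<m$, and $\eta_m=2\dot r$. Then $\dot\eta_k=(\eta_{k+1}-\eta_k)/2$, so the bounds $|\eta_k|\le2U$ persist. Since $\dot y=\eta_0/2$,
\[
|u|=2^{-m}\Big|\sum_{k=0}^{m-1}(-1)^k\binom{m-1}{k}\eta_k\Big|\le U .
\]
The errors $\zeta_k-r$ solve a linear system with input $\dot r$ and all eigenvalues equal to $-1/2$. They therefore satisfy a bound of the form \eqref{lag} for any $\gamma<1/2$.

\textbf{Step 2: Estimates.} This is a standard consensus argument, cf. \cite{Mor}. Fix $j$, and put $\epsilon_j=0$ and $\epsilon_i=z_{ij}-r_j$ for $i\ne j$. For $i\neq j$ and $t\ge T^\circ+\bar d$,
\begin{align*}
\dot\epsilon_i={}&-\sum\nolimits_ka_{ik}\big(\epsilon_i-\epsilon_k(t-d_{ik})\big)+b_i,\\
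b_i={}&\sum\nolimits_ka_{ik}\big(r_j(t-d_{ik})-r_j(t)\big)\\
&+a_{ij}(y_j-r_j)(t-d_{ij})-\dot r_j .
\end{align*}
By Step 1 and the bounds on weights and delays, $|b_i|\le\bar b$ for a function $\bar b$ of the same form as the right side of \eqref{lag}. Let $\mathcal{M}(t)$ be the maximum of all $|\epsilon_i|$ over $[t-\bar d,t]$. Put $H=T_g+\bar d$ and $q=\min\{1,a_0\}\mathrm{e}^{-2\bar aH}$.

Consider first $b_i=0$ from a time $t_0$ on. For either choice of sign, the functions $w_i=\mathcal{M}(t_0)\pm\epsilon_i$ stay nonnegative, and $\dot w_i\ge-\bar aw_i+a_{ik}w_k(t-d_{ik})$ for $i\ne j$ and all $k$. Suppose that $w_k(t_0+lH)\ge q^l\mathcal{M}(t_0)$ on a set of nodes containing $j$. These nodes keep this bound, up to a factor $\mathrm{e}^{-\bar aH}$, for a time $H$. Unless the set is all of $\mathcal V$, some edge leaving it has total weight at least $a_0$ over the last $T_g$ units of that time. So the bound holds for $l+1$ on a strictly larger set. It holds at all nodes for $l=N-1$, and hence $\mathcal{M}(t_0+NH)\le(1-q^N)\mathcal{M}(t_0)$.

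By linearity and comparison, the inputs add at most $NH\sup\bar b$ to $\mathcal{M}$ over each such period. Choose $\gamma<1/2$ with $(1-q^N)\mathrm{e}^{\gamma NH}<1$. Since $\mathrm{e}^{\gamma t}\bar b(t)$ is nondecreasing, summing a geometric series gives \eqref{lag}.

\subsection{Proof of Lemma \ref{L5}}\label{pL5}

\textbf{Step 1: The residual map.} Let $G_i(\br)=r_i-\Pi_i(r_i-F_i(\br))$. Then $|\rho_i-G_i(\br)|\le W$, and $G$ is Lipschitz with constant $L'=L+2$. Increments between two points of $\boldsymbol\Omega$ satisfy $\Delta G_i=(1-\theta_i)\Delta r_i+\theta_i\Delta F_i$ for some $\theta_i\in[0,1]$. At an index attaining the maximum in \eqref{P}, one has $|\Delta r_i|\ge(\omega/L)\|\Delta\br\|$. So $G$ satisfies \eqref{P} with the constant $\omega'=\min\{\omega,\omega^2/L^2\}$. Put $\kappa=L'/\omega'\ge1$.

\textbf{Step 2: Nested equilibria.} For $\br\in\boldsymbol\Omega$, let $Y^i(\br)\in\boldsymbol\Omega$ agree with $\br$ in the coordinates $j>i$ and satisfy $G_j(Y^i)=0$ for $j\le i$. It exists and is unique by the result quoted in Remark \ref{rem1}, applied to the first $i$ players. In particular, $Y^0=\br$ and $Y^N=\by^*$. When \eqref{P} for $G$ is applied to $Y^i(\br)$ and $Y^i(\br')$, the terms with $j\le i$ vanish. Hence
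\begin{equation}\label{Ylip}
\|Y^i(\br)-Y^i(\br')\|\le\kappa\max_{j>i}|r_j-r'_j| .
\end{equation}
Let $e_i=r_i-Y^i_i(\br)$. For the pair $Y^{i-1}(\br)$, $Y^i(\br)$, only the $i$th term can be nonzero. So $e_iG_i(Y^{i-1})\ge\omega'\|Y^{i-1}-Y^i\|^2$, which gives
\[
e_iG_i(Y^{i-1})\ge\omega'e_i^2,\qquad\|Y^{i-1}-Y^i\|\le\kappa|e_i| .
\]

Define $V=\max_i\delta^i|e_i|$, where $\delta=1/(4\kappa^2)$. Summing the last inequality over $i$ gives $\|\br-\by^*\|\le2\kappa\delta^{-N}V$. If $V>0$ and $i$ attains the maximum, then
\[
\|\br-Y^{i-1}\|\le\kappa\sum\nolimits_{j<i}|e_j|\le2\kappa\delta|e_i| .
\]
Since $2\kappa\delta L'=\omega'/2$, it follows that $\sign(e_i)G_i(\br)\ge\omega'V/2$. Choose $M$ so large that $\|\br-\by^*\|\le MV$, $|G_j(\br)|\le MV$ for all $j$, and $M\ge4/\omega'$. The first two claims follow.

\textbf{Step 3: Descent.} For $t\ge2T^\circ+1$, one has $t/2\le1+t-T_j\le2t$. For $C\ge1$ and $v\in(0,1]$,
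\begin{equation}\label{speed}
\varrho_j\le Cv\ \Longrightarrow\ |\dot r_j|\le2CU_j\,v\Big(\frac{\ln(\mathrm{e}/v)}{t}\Big)^{\alpha_j}.
\end{equation}
For $\varrho_j\le v$ this follows from the monotonicity of $v(\ln(\mathrm{e}/v))^{\alpha_j}$, and for $\varrho_j>v$ from that of the logarithm.

Suppose that $V>0$, $W\le V/M$ and $s\le1$, and let $i$ attain the maximum. Then $\sign(e_i)\rho_i\ge V/M$ and $|\rho_j|\le2MV$ for all $j$. Thus $\varrho_i\ge\nu/M$ and $\varrho_j\le2M\nu$. Also
\[
\ln(\mathrm{e}/\nu)\le\ln(\mathrm{e}/\varrho_i)+\ln(2M)\le2M\ln(\mathrm{e}/\varrho_i),
\]
so $k_i\ge s^{\alpha_i}/(4M)$. At almost every time, $V$ and all $e_j$ are differentiable, and then $\dot V=\delta^i\,d|e_i|/dt$. By \eqref{Ylip} and \eqref{speed},
\[
\delta^{-i}\dot V\le-\frac{U_i}{4M^2}\,\nu s^{\alpha_i}+4\kappa M\nu\max_{j>i}U_js^{\alpha_j},
\]
where the last term is absent for $i=N$. Since $\alpha_j>\alpha_i$ for $j>i$, the first term dominates for small $s$. This proves \eqref{desc} for a sufficiently small $c_0$.

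\subsection{Proof of Theorem \ref{T2}}\label{pT2}

Clearly (c) implies (a). By Theorem \ref{T1} ii), the action of a trapped player does not converge, so (a) implies (b). Assume (b), and write $\alpha=\alpha_N$.

\textbf{Step 1: Convergence.} By Lemma \ref{L4}, $\langle\dot\br\rangle\to0$ and $W\to0$. Fix $\eta>0$. For large $t$, the conditions of \eqref{desc} hold whenever $V\ge\eta$. Since $s\ge1/t$, one then has $\dot V\le-c_0\eta(1+\eta)^{-1}t^{-\alpha}$. This bound is not integrable, so $V\le\eta$ eventually. Hence $V\to0$.

\textbf{Step 2: A barrier.} Put $C_2=4M\sum_jU_j$. Choose $c\in(0,c_0/2]$ so small that $\lambda=c^{1/(1-\alpha)}$ satisfies
\[
\lambda\le\gamma,\qquad3\lambda\le c_0,\qquad C_1C_2\lambda^{\alpha_1}\le1/(4M).
\]
This choice does not depend on the solution. Next take $T>\max\{2T^\circ+1,1/\lambda\}$ so large that $V\le1/2$ at time $T$ and the right side of \eqref{lag} is at most $1/(4M)$ there. For $t\ge T$, define
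\[
\dot\ell=c\sigma^\alpha,\quad\ell(T)=0,\quad\sigma=\frac{1+\ell}{t},\quad B=\mathrm{e}^{-\ell}.
\]
Then $t\dot\sigma=c\sigma^\alpha-\sigma$ and $\sigma(T)<\lambda$. So $\sigma$ increases to $\lambda$, and $\dot\ell\le\lambda\le\gamma$. In particular, $\mathrm{e}^{\gamma t}B(t)$ is nondecreasing.

\textbf{Step 3: The barrier is never reached.} Let $[T,T')$ be the maximal interval on which $V<B$ and $W<B/M$. There $|\rho_j|\le2MB$, so \eqref{speed} with $v=B$ gives $\|\dot\br\|\le C_2\lambda^{\alpha_1}B$. By \eqref{lag},
\[
W\le\frac{\mathrm{e}^{-\gamma(t-T)}}{4M}+C_1C_2\lambda^{\alpha_1}B\le\frac{B}{2M}.
\]
At times in this interval at which $V\ge B/2$, it follows that $W\le V/M$ and $B/4\le V/2\le\nu\le B$. Hence $\sigma\le s\le3\sigma\le c_0$, and \eqref{desc} gives
\[
\dot V\le-(c_0/2)\sigma^\alpha V\le-\dot\ell\,V .
\]
So $V/B$ does not increase while it is at least $1/2$, and therefore $V\le B/2$ on $[T,T')$. By continuity, $T'=\infty$.

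Since $\ell(t)/t\to\lambda$, the bounds $V,W\le B$ give all the stated rates. Finally, $\varrho_i\le2MB$ and \eqref{gain} give $\liminf k_i\ge\lambda^{\alpha_i}$.

\subsection{Proof of Corollary \ref{C1}}\label{pC1}

Take $x_0$ in a relatively open set $O\subset\partial\K$ of trapped states. Choose $\tau>0$ so small that admissible motions starting near $x_0$ can meet $\partial\K$ during $[0,\tau]$ only in $O$. Suppose that admissible motions with $|u|\le1-\delta$ on $[0,\tau]$ started arbitrarily close to $x_0$. A limit of them would make $x_0$ recoverable by Lemma \ref{L1}. So, from all interior states close enough to $x_0$, the motions in i) meet $\partial\K$ by time $\tau$, and they do so in $O$.

For ii), take interior states close to the state of $E$ at $0$. As they approach it, every limit of their admissible motions is an admissible motion from that trapped state, and hence equals $E$.

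\subsection{Proof of Proposition \ref{P1}}\label{pP1}

Write the dynamics as $\dot x=Ax+bu$, and put $\Gamma=p/(1-p)$, with $\Gamma=\infty$ on $\partial\K$. For $x\in\inte\K$, let $\Phi(x)$ be the infimum of $\int_0^\infty\Gamma(x(t))\,dt$ over the admissible motions from $x$. For $p(x)<c<1$, Lemma \ref{L1} steers $x/c$ to $0$ in finite time. Multiplying that motion by $c$ shows that $\Phi(x)<\infty$. The infimum is attained, by compactness and Fatou's lemma. The function $\Phi$ is convex, hence locally Lipschitz. Also $\Phi(x)\to\infty$ as $p(x)\to1$, because $p(x(t))$ is uniformly Lipschitz in $t$.

Let $x\ne0$. Along an optimal motion, $\Phi(x(t))-\Phi(x)\le-\int_0^t\Gamma$. On a sequence $t\downarrow0$, the quotients $(x(t)-x)/t$ converge to $Ax+b\bar u$ with $|\bar u|\le1$. So the directional derivative satisfies
\[
\Phi'(x;Ax+b\bar u)\le-\Gamma(x)<-\Gamma(x)/2 .
\]
This derivative is jointly upper semicontinuous, so the strict inequality holds near $x$ with the same $\bar u$. It is also convex in the direction. As in \cite{Art}, a partition of unity therefore gives a smooth feedback, with values in $[-1,1]$, for which $\dot\Phi\le-\Gamma/2$. Solutions stay in a compact subset of $\inte\K$. Outside any neighborhood of $0$, $\Gamma$ has a positive lower bound, so that neighborhood is reached in finite time.

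\end{document}
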